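# Preference-based Teaching of Direct Sums of Geometric Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Kirkpatrick, Ries, Simon and Zilles asked whether the preference-based teaching dimension (PBTD) is additive on direct sums. We show that additivity fails by the largest possible amount. For every $m\ge2$ we give an explicit class of smooth plane convex bodies whose PBTD is $m$ and whose $k$-fold direct sum has PBTD exactly $m+k-1$. The upper bound uses a well-ordering of the class. The lower bound uses Baire category, and no subclass of cardinality less than the continuum witnesses it. More generally, for summands of finite PBTD $a\ge b\ge1$, the possible values for the direct sum are exactly $a+1,\dots,a+b$. Countable classes behave differently: their PBTD exceeds the supremum over their finite subclasses by at most 2, and a direct sum of two of them saves at most 2 examples. Both constants are optimal.

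**Keywords:** preference-based teaching dimension, direct sums, convex bodies, lower bounds

## 1. Introduction

The simplest way to combine two concepts is to place them in disjoint domains. The learner then knows which concept each example refers to, and an example for one says nothing about the other. One would expect the costs of teaching the two to add up. For finite classes and recursive teaching they do (Doliwa et al., 2014). In the more permissive no-clash model, strict savings occur already for powersets of odd size (Kirkpatrick et al., 2019). Direct sums have also been studied for statistical learning rates (Hanneke et al., 2024; More et al., 2026).

This paper concerns *preference-based teaching* (Gao et al., 2017b), which extends recursive teaching to many infinite classes. The learner fixes an order on the concepts and outputs the most preferred one that agrees with the examples. The worst-case number of examples, under the best order, is the PBTD of the class.

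Gao et al. (2017a) studied the PBTD of unions of geometric objects. They observed that PBTD is sub-additive on direct sums and left open whether it is additive. The question matters for their lower bounds. Their Lemma 17 embeds a direct sum of $k$ finite classes into a class of unions. Additivity would allow infinite classes in this argument, and so would multiply any lower bound for one object in a bounded region by $k$. They also proved upper bounds on PBTD in terms of the *classical* teaching dimension of subclasses of smaller cardinality (their Theorems 4 and 5). Their Example 2, the class of balls, has PBTD 2 although its finite subclasses have PBTD at most 1.

We determine how far these general tools can be improved. The main example is a class $\mathcal W_m$, $m\geq 2$, of convex bodies described by finitely many real parameters. For $m=2$ they are bodies of constant width. We prove that

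$$\mathrm{PBTD}(\mathcal W_m)=m,\qquad \mathrm{PBTD}(\underbrace{\mathcal W_m\oplus\dots\oplus\mathcal W_m}_{k})=m+k-1 .$$

Thus one body costs $m$ examples, and each further, unrelated body costs only one. No class of PBTD $m$ has a cheaper $k$-fold sum. A similar saving holds within a single plane, where disjoint unions of up to $k$ bodies from $\mathcal W_m$ have PBTD $k+\Theta(m)$. Every subclass of $\mathcal W_m$ of smaller cardinality has PBTD at most 1. Hence the classical teaching dimension in Theorem 5 of Gao et al. (2017a) cannot be replaced by any finite-valued function of PBTD. In their Theorem 4, on countable classes, we show that it can be replaced by $\mathrm{PBTD}+2$ but not by $\mathrm{PBTD}+1$.

Our upper bounds for $\mathcal W_m$ adapt the well-ordering and generic-point arguments in Section 4 of Gao et al. (2017a). We combine them with the observation that the last member of a tuple in a well-ordering confines the other members to a small set. That observation underlies classical theorems of Sierpiński and of Kuratowski (1951), and Ben-David et al. (2019) used it for sample compression. The main new step is the lower bound in Section 6, which applies to arbitrary preference relations. All results are theorems of ZFC. The optimal teachers that we construct for $\mathcal W_m$ use the axiom of choice and are not algorithms.

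## 2. Preliminaries

A *concept class* is a non-empty family $\mathcal L$ of subsets of a domain $\mathcal X$. A *sample* is a finite subset of $\mathcal X\times\{0,1\}$. A concept is *consistent* with a sample if it contains the points labeled 1 and omits those labeled 0. A *classical teaching set* for $L\in\mathcal L$ is a sample consistent with $L$ and with no other member of $\mathcal L$. Take the least size of such a set for each $L$. The supremum of these sizes is $\mathrm{TD}(\mathcal L)$, and their infimum is $\mathrm{TD}_{\min}(\mathcal L)$.

We read $L'\prec L$ as "$L$ is preferred over $L'$".

**Definition 1 (Gao et al., 2017b)** *$\mathrm{PBTD}(\mathcal L)$ is the least $t$ for which there are a strict partial order $\prec$ on $\mathcal L$ and samples $T(L)$, $L\in\mathcal L$, of size at most $t$, such that $L$ is consistent with $T(L)$ and every other $L'\in\mathcal L$ consistent with $T(L)$ satisfies $L'\prec L$. It is $\infty$ if there is no such $t$.*

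We call $T(L)$ the *teaching set* of $L$. The order can always be extended to a linear one, and PBTD does not increase on passing to a subclass. The variants $\mathrm{TD}^+$ and $\mathrm{PBTD}^+$ allow only positive examples. Put

$$\mathrm{fin}(\mathcal L)=\sup_{\mathcal F}\mathrm{PBTD}(\mathcal F)=\sup_{\mathcal F}\mathrm{TD}_{\min}(\mathcal F),\tag{1}$$

where $\mathcal F$ ranges over the finite subclasses of $\mathcal L$. The two suprema agree by Equation (4) of Gao et al. (2017a). A class with at least two concepts has $\mathrm{fin}(\mathcal L)\ge1$.

For classes over disjoint domains, the *direct sum* is $\mathcal L_1\oplus\mathcal L_2=\{L_1\cup L_2: L_i\in\mathcal L_i\}$. If the domains intersect, we first replace them by disjoint copies. Joining teaching sets and ordering coordinatewise gives

$$\mathrm{PBTD}(\mathcal L_1\oplus\mathcal L_2)\le \mathrm{PBTD}(\mathcal L_1)+\mathrm{PBTD}(\mathcal L_2).\tag{2}$$

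We write $\mathcal L_k[\mathrm{disj}]$ for the class of unions of at most $k$ pairwise disjoint members of $\mathcal L$ in the original domain.

**Classes of Convex Bodies.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $u(\theta)=(\cos\theta,\sin\theta)$. We use standard facts on support functions (Schneider, 2014). If $h$ is a trigonometric polynomial with $h+h''>0$, then

$$K_h=\{x\in\mathbb R^2:\langle x,u(\theta)\rangle\le h(\theta)\text{ for all }\theta\}$$

is a smooth, strictly convex body with support function $h$. Its boundary is parametrized bijectively by $x_h(\theta)=h(\theta)u(\theta)+h'(\theta)u'(\theta)$, the point with outer normal $u(\theta)$.

Fix $m\ge2$. The *orbit* of $\theta$ is $\{\theta+2\pi j/m:0\le j<m\}$. Let $V$ be the space of real trigonometric polynomials of degree at most $3m^2$ whose values sum to zero on every orbit. It contains $\cos\theta$ and $\sin\theta$. Define

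$$\Omega=\{h\in 1+V:\ \tfrac12<h+h''<2\},\qquad \mathcal W_m=\{K_h:h\in\Omega\}.$$

The set $\Omega$ is open in the finite-dimensional affine space $1+V$. The class $\mathcal W_m$ contains all unit discs and has cardinality $2^{\aleph_0}$. Convex curves whose support functions have constant orbit sums were studied by Ou and Pan (2010). We often identify $h$ with $K_h$.

## 3. A General Lower Bound for Direct Sums

Additivity survives to the extent that finite subclasses detect the complexity of one summand. The following argument extends the one for finite classes.

**Lemma 2** *For all classes $\mathcal L_1,\mathcal L_2$, we have $\mathrm{PBTD}(\mathcal L_1\oplus\mathcal L_2)\ge \mathrm{PBTD}(\mathcal L_1)+\mathrm{fin}(\mathcal L_2)$. In particular, (2) is an equality if $\mathcal L_2$ is finite.*

**Proof** Let $\mathcal F\subseteq\mathcal L_2$ be finite, with $\mathrm{TD}_{\min}(\mathcal F)=s$. Suppose that $\mathcal L_1\oplus\mathcal F$ is taught with at most $t$ examples under a linear order. For $A\in\mathcal L_1$, let $A^*=A\cup B_A$ be the least preferred of the concepts $A\cup B$, $B\in\mathcal F$. Its teaching set excludes all the others, so it has at least $s$ examples in the second domain. Let $T_1(A)$ be its part in the first domain. Then $|T_1(A)|\le t-s$.

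If $C\in\mathcal L_1\setminus\{A\}$ is consistent with $T_1(A)$, then $C\cup B_A$ is consistent with $T(A^*)$. Hence $C^*\preceq C\cup B_A\prec A^*$. Ordering $\mathcal L_1$ through the map $A\mapsto A^*$ shows that $\mathrm{PBTD}(\mathcal L_1)\le t-s$. Now apply (1). ∎

## 4. Upper Bounds from Small Subclasses

Both theorems in this section exhaust a class by an increasing chain of subclasses. Part of the teaching set shows that the target does not occur earlier in the chain. In a direct sum, only one summand has to pay for this part. The case $k=1$ of the first theorem is Theorem 5 of Gao et al. (2017a).

**Theorem 3** *Let $\mathcal L_1,\dots,\mathcal L_k$ have the same infinite cardinality $\lambda$. Suppose that every subclass of any $\mathcal L_i$ of cardinality less than $\lambda$ has $\mathrm{TD}\le t$ and $\mathrm{PBTD}\le r$. Then*

$$\mathrm{PBTD}(\mathcal L_1\oplus\dots\oplus\mathcal L_k)\le t+(k-1)r .$$

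*The same holds with $\mathrm{TD}^+$ and $\mathrm{PBTD}^+$ throughout.*

**Proof** Index each $\mathcal L_i$ bijectively by the ordinals below $\lambda$. The subclass $\mathcal L_i^\alpha$ of concepts with index at most $\alpha$ has cardinality less than $\lambda$. Fix an order $\prec_i^\alpha$ on it that admits teaching sets of size at most $r$.

The *rank* of a tuple $(L_1,\dots,L_k)$ is the largest index of its components. Prefer smaller rank. Within rank $\alpha$, use the coordinatewise partial order given by the $\prec_i^\alpha$.

To teach a tuple of rank $\alpha$, choose $i$ such that $L_i$ has index $\alpha$. Present a classical teaching set for $L_i$ in $\mathcal L_i^\alpha$. For every $j\ne i$, add the teaching set of $L_j$ in $(\mathcal L_j^\alpha,\prec_j^\alpha)$.

A consistent tuple of rank above $\alpha$ is less preferred than the target. A consistent tuple $(L_1',\dots,L_k')$ of rank at most $\alpha$ has $L_i'=L_i$, so its rank equals $\alpha$. It also has $L_j'\preceq_j^\alpha L_j$ for all $j$. It is therefore the target or is less preferred. ∎

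This already yields a small counterexample to additivity.

**Example 1** *Let $\mathcal S=\{\mathbb N\}\cup\{\{x\}:x\in\mathbb N\}$. Then $\mathrm{PBTD}(\mathcal S)=2$ and $\mathrm{PBTD}(\mathcal S\oplus\mathcal S)=3$.*

**Proof** Clearly $\mathrm{TD}(\mathcal S)\le2$. Suppose one example suffices under some order. The teaching set of $\mathbb N$ is consistent with some $\{x\}$, so $\{x\}\prec\mathbb N$. Hence $\{x\}$ is taught by a negative example $(y,0)$, and $\{z\}\prec\{x\}$ for all $z\notin\{x,y\}$. Every such $\{z\}$ must exclude both $\mathbb N$ and $\{x\}$, so it is taught by $(x,0)$. But distinct concepts cannot share a teaching set.

A finite subclass needs only one example per concept: prefer singletons, and teach $\mathbb N$ by a number whose singleton is absent. Theorem 3 and Lemma 2 now give the value 3. ∎

Countable classes cannot produce much larger gaps.

**Theorem 4**

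1. *Every countable class satisfies $\mathrm{PBTD}(\mathcal L)\le\mathrm{fin}(\mathcal L)+2$.*
2. *There is a countable class $\mathcal R$ with $\mathrm{fin}(\mathcal R)=1$ and $\mathrm{PBTD}(\mathcal R)=3$.*

**Proof** Enumerate $\mathcal L$ as $L_1,L_2,\dots$. Let $\mathcal B_n$ be the finite Boolean algebra generated by $L_1,\dots,L_n$, with $\mathcal B_0=\{\emptyset,\mathcal X\}$. The *rank* of a concept is the least $n$ for which it lies in $\mathcal B_n$. Prefer smaller rank. Within rank $n$, use an optimal order for the finite class $\mathcal L\cap\mathcal B_n$.

Let $L$ have rank $n$. Present its teaching set in $\mathcal L\cap\mathcal B_n$, which has size at most $\mathrm{fin}(\mathcal L)$. If $n\ge1$, some atom of $\mathcal B_{n-1}$ has a point inside $L$ and a point outside $L$. Add these two examples. They exclude all concepts of smaller rank, which proves the first assertion.

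The class $\mathcal R$ is constructed in Appendix A. ∎

## 5. Upper Bounds on the PBTD of Sums and Unions of Convex Bodies

Call $\theta$ a *separating angle* for $\mathcal K\subseteq\mathcal W_m$ if $h\mapsto h(\theta)$ is injective on $\mathcal K$.

**Lemma 5** *Every $\mathcal K\subseteq\mathcal W_m$ with $|\mathcal K|<2^{\aleph_0}$ has a separating angle $\theta$. For any such $\theta$ and any $h\in\mathcal K$, the $m$ points $x_h(\varphi)$, with $\varphi$ in the orbit of $\theta$, form a positive classical teaching set for $h$ in $\mathcal K$. Moreover, $\mathrm{PBTD}^+(\mathcal K)\le1$.*

**Proof** Two distinct trigonometric polynomials agree at finitely many angles. So at most $\max\{|\mathcal K|,\aleph_0\}<2^{\aleph_0}$ angles fail to be separating.

If $x_h(\varphi)\in K_g$, then $g(\varphi)\ge h(\varphi)$. Suppose that $g\in\mathcal K$ and that this holds on the whole orbit of $\theta$. Both $g$ and $h$ sum to $m$ there, so $g(\theta)=h(\theta)$, and thus $g=h$.

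For the last assertion, prefer smaller values of $h(\theta)$ and present $x_h(\theta)$. ∎

Theorem 3 now applies with $r=1$.

**Corollary 6** *For all $m_1,\dots,m_k\ge2$, we have $\mathrm{PBTD}^+(\mathcal W_{m_1}\oplus\dots\oplus\mathcal W_{m_k})\le\max_i m_i+k-1$.*

When the bodies share one plane, the teacher must also show that the $m$ points of Lemma 5 lie in a single body. Appendix B does this with $m+O(1)$ further examples and proves the following bound.

**Theorem 7** *There is an absolute constant $C$ such that $\mathrm{PBTD}((\mathcal W_m)_k[\mathrm{disj}])\le k+2m+C$ for all $m\ge2$ and $k\ge1$.*

## 6. Lower Bounds on the PBTD of Sums and Unions of Convex Bodies

By Lemma 5, the finite-subclass bound (1) gives only $\mathrm{PBTD}(\mathcal W_m)\ge1$. We prove that the true value is $m$. Given a teacher with fewer than $m$ examples, we pass to a family of bodies whose teaching sets all touch the boundary at the same normal angles, and we make this set of angles maximal. We then find a cycle of preferences inside that family.

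Fix a norm on $V$. For a finite set $Y\subseteq\mathbb T$, let

$$V_Y=\{p\in V:\ p=p'=0\text{ on }Y\}.$$

The first lemma supplies the perturbations that we need. It is the place where the bound $m-1$ matters.

**Lemma 8** *Let $N,Y\subseteq\mathbb T$ have at most $m-1$ elements each.*

1. *There is a non-zero $p\in V_N$ with $p''>0$ on $N$.*
2. *There is a $q\in V_{N\cap Y}$ with $q>0$ on $N\setminus Y$ and $q<0$ on $Y\setminus N$.*

**Proof** Prescribe values and first and second derivatives on at most $2m-2$ orbits, so that the data of each order sum to zero on each orbit. These are fewer than $6m^2$ conditions. A non-zero trigonometric polynomial of degree at most $3m^2$ has at most $6m^2$ zeros, counted with multiplicity. Hermite interpolation therefore gives a polynomial $f$ of degree at most $3m^2$ with the prescribed data. The polynomial

$$f(\theta)-\frac1m\sum_{j=0}^{m-1}f(\theta+2\pi j/m)$$

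has the same data and lies in $V$. So it suffices to balance the required data on each orbit.

For the first assertion, each orbit that meets $N$ has a point outside $N$, at which we balance the second derivatives. If $N=\emptyset$, take $p=\cos\theta$.

For the second, prescribe all derivatives to be zero, and consider an orbit that meets $N\cup Y$. If it has a point outside $N\cup Y$, balance the values there. Otherwise it meets both $N\setminus Y$ and $Y\setminus N$, since its $m$ points fit into neither $N$ nor $Y$. We can then choose the positive and negative values so that they cancel. ∎

Let $J\subseteq\mathbb T$ be compact and let $Y$ be a finite subset of its interior. Either set may be empty. A trigonometric polynomial $f$ is *$(J,Y)$-positive* if

$$f>0\ \text{ on }J\setminus Y,\qquad f=f'=0<f''\ \text{ on }Y .$$

**Lemma 9**

1. *Let $f$ be $(J,N)$-positive, let $Y\subseteq N$, and let $q\in V_Y$ be positive on $N\setminus Y$. Then $f+tq$ is $(J,Y)$-positive for all sufficiently small $t>0$.*
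2. *If $f$ is $(J,Y)$-positive, then so is $f+p$ for all sufficiently small $p\in V_Y$.*

**Proof** Choose disjoint closed arcs in $J$, centered at the points of $N$, on which $f''>0$. Make them so short that $q>0$ on the arcs around $N\setminus Y$. On those arcs $f+tq>0$. On an arc around a point of $Y$, the function $f+tq$ has a double zero at the center and, for small $t$, a positive second derivative throughout. On the rest of $J$, the function $f$ is bounded below by a positive constant. This proves the first assertion.

The second follows in the same way with $N=Y$, since the norm of $p$ controls $\max|p|$ and $\max|p''|$. ∎

Let $S$ be a sample consistent with $h\in\Omega$. Its *contact angles* are the $\theta$ for which $(x_h(\theta),1)\in S$.

**Lemma 10** *Let $N$ be the set of contact angles of a sample $S$ consistent with $h\in\Omega$.*

1. *Let $J$ be a compact set whose interior contains $N$. Then $h+p$ is consistent with $S$ for all sufficiently small $p\in V$ that are non-negative on $J$.*
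2. *Let $Y\subseteq N$, and let $q\in V_Y$ be positive on $N\setminus Y$. For each sufficiently small $t>0$, all members of some neighborhood of $h+tq$ in $h+V_Y$ are consistent with $S$.*

**Proof** Small perturbations of $h$ stay in $\Omega$. For a point $x$, put $s_x(\theta)=h(\theta)-\langle x,u(\theta)\rangle$. Then $x\in K_{h+p}$ if and only if $s_x+p\ge0$ on $\mathbb T$.

For a negative example, $s_x$ takes a negative value, and this persists under small perturbations. For a positive example in the interior of $K_h$, the function $s_x$ is $(\mathbb T,\emptyset)$-positive. For a positive example $x=x_h(z)$, it is $(\mathbb T,\{z\})$-positive, because $s_x''(z)=h(z)+h''(z)>0$.

For the first assertion, note that for each positive example $s_x$ is non-negative on $J$ and bounded below by a positive constant outside $J$. For the second, apply both parts of Lemma 9 to each of these finitely many functions. ∎

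We can now prove the main lower bound. It allows negative examples and assumes no regularity of the order or the teacher.

**Theorem 11** *For every $m\ge2$ and every non-empty open $\Omega'\subseteq\Omega$, the class $\{K_h:h\in\Omega'\}$ has PBTD at least $m$.*

**Proof** Suppose that $\prec$ and $T$ teach this class with at most $m-1$ examples. Let $N(g)$ be the set of contact angles of $T(g)$, so that $|N(g)|\le m-1$.

Call a finite set $Z\subseteq\mathbb T$ *forced* if there is a non-empty set $U\subseteq\Omega'$, relatively open in a translate of $V_Z$, such that $Z\subseteq N(g)$ for all $g\in U$. The empty set is forced, and forced sets have at most $m-1$ elements. Fix an inclusion-maximal forced set $Z$ and a corresponding $U$.

*Step 1: a dense set with uniform behavior.* For each $g\in U$, take $p_g\in V_{N(g)}$ from Lemma 8(1). Choose a finite union $J(g)$ of closed arcs, with endpoints in $\pi\mathbb Q$, such that $p_g$ is $(J(g),N(g))$-positive. By Lemma 10(1), there is a positive integer $n(g)$ such that $g+p$ is consistent with $T(g)$ whenever $p\in V$, $\|p\|<1/n(g)$ and $p\ge0$ on $J(g)$.

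There are only countably many pairs $(J(g),n(g))$. By the Baire category theorem, for some pair $(J,n)$ the set

$$G=\{g\in U:\ J(g)=J,\ n(g)=n\}$$

is dense in a relatively open ball $B\subseteq U$. Shrink $B$ so that its diameter is less than $1/n$. Then

$$w\in G\cap B,\quad g\in B,\quad g-w\ge0\text{ on }J\quad\Longrightarrow\quad g\preceq w.\tag{3}$$

*Step 2: a minimal contact set.* Fix $g_0\in G\cap B$. For $Z\subseteq Y\subseteq N(g_0)$, define

$$R_Y=\{g\in B:\ g\prec g_0\text{ and }g_0-g\text{ is }(J,Y)\text{-positive}\}.$$

Consider $g_0-tp_{g_0}$ for small $t>0$. It differs from $g_0$, and it lies in $B$ because $p_{g_0}\in V_{N(g_0)}\subseteq V_Z$. It is consistent with $T(g_0)$ by Lemma 10(2), applied with $Y=N(g_0)$. Hence it belongs to $R_{N(g_0)}$. We may therefore fix an inclusion-minimal $Y$, with $Z\subseteq Y\subseteq N(g_0)$, for which $R_Y\ne\emptyset$.

*Step 3: the set $Y$ is forced.* Take any $g\in R_Y$ and put $Y'=Y\cap N(g)$. Since $g\in U$, we have $Z\subseteq Y'$. Lemma 8(2) gives $q\in V_{Y'}$ with

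$$q>0\ \text{ on }N(g)\setminus Y',\qquad q<0\ \text{ on }Y\setminus Y' .$$

Fix a sufficiently small $t>0$. Every $w$ in a sufficiently small neighborhood of $g+tq$ in $g+V_{Y'}$ has the following properties.

- It lies in $B$, because $V_{Y'}\subseteq V_Z$.
- It is consistent with $T(g)$, by Lemma 10(2). Hence $w\preceq g\prec g_0$.
- The difference $g_0-w$ is $(J,Y')$-positive, by Lemma 9 applied to $g_0-g$ and $-q$.

This neighborhood thus lies in $R_{Y'}$, and minimality gives $Y'=Y$. We have shown that $Y\subseteq N(g)$ for every $g\in R_Y$, and that $R_Y$ contains a non-empty relatively open subset of a translate of $V_Y$. So $Y$ is forced.

*Step 4: a cycle.* Maximality of $Z$ gives $Y=Z$. By Step 3, the set $R_Z$ contains a non-empty open subset of $B$, and therefore some $w\in G$. Membership in $R_Z$ implies that $w\prec g_0$ and that $g_0-w\ge0$ on $J$. But then (3) gives $g_0\preceq w$, a contradiction. ∎

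**Corollary 12** *For all $k\ge1$ and $m_1,\dots,m_k\ge2$, the class $\mathcal L=\mathcal W_{m_1}\oplus\dots\oplus\mathcal W_{m_k}$ satisfies*

$$\mathrm{PBTD}(\mathcal L)=\mathrm{PBTD}^+(\mathcal L)=\max_i m_i+k-1 .$$

**Proof** Apply Theorem 11 to a summand with the largest $m_i$. By Lemma 2, each further summand adds at least 1. Corollary 6 gives the matching upper bound. ∎

**Corollary 13** *For all $m\ge2$ and $k\ge1$, with $C$ as in Theorem 7,*

$$k+m-1\le\mathrm{PBTD}((\mathcal W_m)_k[\mathrm{disj}])\le k+2m+C .$$

**Proof** Only the lower bound remains. The bodies $K_h$ with $h\in\Omega$ and $h<2$ lie within distance 2 of the origin. By Theorem 11, they form a class of PBTD at least $m$. For $i=1,\dots,k-1$, take a class of two unit discs lying within distance 2 of $(10i,0)$. The unions of one body from each of these $k$ classes form a direct sum over a partition of the plane. Now apply Lemma 2. ∎

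## 7. The Possible Values for a Direct Sum

**Theorem 14** *Let $a\ge b\ge1$ be integers. Consider pairs of classes with $\mathrm{PBTD}(\mathcal L_1)=a$ and $\mathrm{PBTD}(\mathcal L_2)=b$, and put $c=\mathrm{PBTD}(\mathcal L_1\oplus\mathcal L_2)$.*

1. *Over all such pairs, $c$ takes exactly the integer values with $a+1\le c\le a+b$.*
2. *Over all such pairs of countable classes, $c$ takes exactly the integer values with $\max\{a+1,\,a+b-2\}\le c\le a+b$.*

**Proof** The inequalities follow from (2), Lemma 2 and Theorem 4(1). It remains to realize each value.

Let $\mathcal P_s$ be the powerset of an $s$-element set, so that $\mathrm{PBTD}(\mathcal P_s)=s$. The pair $\mathcal P_a,\mathcal P_b$ realizes $c=a+b$. Now let $c=a+b-\delta$ with $1\le\delta\le b-1$. Suppose that $\mathcal M$ satisfies

$$\mathrm{PBTD}(\mathcal M)=\delta+1,\qquad\mathrm{PBTD}(\mathcal M\oplus\mathcal M)=\delta+2 .$$

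By the equality case of Lemma 2, the classes $\mathcal M\oplus\mathcal P_{a-\delta-1}$ and $\mathcal M\oplus\mathcal P_{b-\delta-1}$ realize $(a,b,c)$.

By Corollary 12 we may always take $\mathcal M=\mathcal W_{\delta+1}$. For a countable choice, take $\mathcal M=\mathcal S$ if $\delta=1$ and $\mathcal M=\mathcal R$ if $\delta=2$. To check the last case, note that every finite subclass of $\mathcal R\oplus\mathcal R$ lies in a direct sum of two finite subclasses of $\mathcal R$. So $\mathrm{fin}(\mathcal R\oplus\mathcal R)\le2$, and Theorem 4 and Lemma 2 give $\mathrm{PBTD}(\mathcal R\oplus\mathcal R)=4$. ∎

## 8. Summary

Table 1 collects the general bounds. Its first row was known, and the other two rows are proved above.

| Classes | Largest value of $\mathrm{PBTD}-\mathrm{fin}$ | Least PBTD of a direct sum of two classes of PBTD $a\ge b\ge1$ |
|---|---|---|
| finite | $0$ | $a+b$ |
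| countable | $2$ (Theorem 4) | $\max\{a+1,\,a+b-2\}$ (Theorem 14) |
| arbitrary | unbounded, even when $\mathrm{fin}=1$ (Lemma 5, Theorem 11) | $a+1$ (Theorem 14) |

Table 1: Sharp limits of the finite-subclass bound and of additivity, for classes of finite PBTD.

We do not know whether the value in Corollary 12 can be attained with a Borel preference relation. The exact value in Corollary 13 also remains open.

## Appendix A. Proof of Theorem 4(2)

Write $[s]=\{1,\dots,s\}$. For large $s$, choose sets $A_{r,j}\subseteq[s]$, for $r\in[s]$ and $0\le j\le s$, such that any two of them cut $[s]$ into four cells of size at least 2. Independent uniformly random sets have this property with positive probability. Indeed, there are $O(s^4)$ cells, and each has fewer than two elements with probability at most $(s+1)(3/4)^{s-1}$. After complementing sets where necessary, we may assume that $r\in A_{r,j}$.

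**The class.** The concepts are indexed by *roots* $r\in[s]$, of level 0, and by triples $(r,n,i)$ with $r,i\in[s]$, of level $n\ge1$. We identify $(r,0,i)$ with the root $i$. For $n\ge0$, *row* $(r,n)$ consists of the indices $(r,n,l)$, $l\in[s]$, and we identify it with $[s]$.

Each index has its own *column*, which is a set of indices. The column of the root $r$ is $\{r\}$. For $n\ge1$, the column of $(r,n,i)$ is

$$y_{r,n,i}=\{(r,n,i)\}\ \cup\ \{(r,n-1,l):l\in A_{r,i}\}\ \cup\ \{(r,n',l):0\le n'\le n-2,\ l\in A_{r,0}\}.$$

Note that $y_{r,n,i}$ contains the root $r$.

For $N\ge0$, let $\pi_N$ fix the indices of level at most $N$ and send $(r,n,i)$ to the root $r$ when $n>N$. The domain consists of all pairs $(x,N)$, where $x$ is a column and $N\ge0$ is an integer. The concept with index $c$ contains $(x,N)$ if and only if $\pi_N(c)\in x$. Let $\mathcal R$ be the class of these concepts.

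**Finite subclasses.** Given finitely many indices, choose $N$ at least as large as all their levels, and choose an index $c$ of least level. Apart from $c$, the column $x$ of $c$ contains only indices of smaller level. So the positive example $(x,N)$ distinguishes $c$ from all the others. This shows that distinct indices give distinct concepts and, by (1), that $\mathrm{fin}(\mathcal R)=1$. Theorem 4(1) gives $\mathrm{PBTD}(\mathcal R)\le3$.

**Two examples do not suffice.** Suppose that $T$ teaches $\mathcal R$ with at most two examples under a linear order. Choose $M\ge1$ larger than every $N$ that occurs in the teaching set of a root. Let $c$ be the least preferred concept of level at most $M$. No other concept of level at most $M$ can be consistent with $T(c)$.

The teaching set of a root $r$ is consistent with $(r,M,1)$. Hence $c=(r,n,i)$ with $n\ge1$. In each of the following two cases we find another consistent concept of level at most $n$, which is a contradiction.

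*Case 1: $T(c)$ contains no point $(y_{r,n,i},N)$ with $N\ge n$.* For each point of $T(c)$, consider the members of row $(r,n)$ that contain it. They form one of the sets $\emptyset$, $[s]$, $\{j\}$ with $j\ne i$, or $A_{r,j}$. By the cell condition, two such sets cannot distinguish $i$ from all other elements of $[s]$. So another member of the row is consistent with $T(c)$.

*Case 2: $T(c)$ contains a point $(y_{r,n,i},N)$ with $N\ge n$.* This example is positive. It is satisfied by the root $r$ and by every $(r,n-1,l)$ with $l\in A_{r,i}$. If it is the only example, we are done. Otherwise, let $(x,N')$ be the other point.

If $N'<n$, then $c$ and the root $r$ agree on $(x,N')$, so that root is consistent with $T(c)$. If $N'\ge n$, there are three possibilities.

- $x=y_{r,n,i}$. Then every $(r,n-1,l)$ with $l\in A_{r,i}$ is consistent with $T(c)$.
- $x=y_{r,n',j}\ne y_{r,n,i}$ with $n'\ge n$. Then $x$ meets row $(r,n-1)$ in a set $A_{r,j'}$ with $j'\ne i$. Both labels therefore occur among the $l\in A_{r,i}$.
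- $x$ is any other column. Then $c\notin x$. The column $x$ meets row $(r,n-1)$ in at most one element, or in a set $A_{r',j}$ with $r'\ne r$. So the label 0 occurs among the $l\in A_{r,i}$.

In each of them, some $(r,n-1,l)$ is consistent with $T(c)$. ∎

## Appendix B. Proof of Theorem 7

Let $D(x,\rho)$ denote the closed disc with center $x$ and radius $\rho$. Call a convex body with support function $h$ *round* if $h-\frac12$ and $2-h$ are support functions of compact convex sets. All members of $\mathcal W_m$ are round, and roundness is preserved by translations and Hausdorff limits.

A round body is a union of discs of radius $\frac12$. It is also a Minkowski summand of a disc of radius 2, so it is strictly convex and has diameter at most 4.

**Lemma 15** *There is an absolute constant $\eta>0$ with the following property. If $K$ is round and finitely many pairwise disjoint round bodies cover $K\cap\eta\mathbb Z^2$, then one of them, $K'$, satisfies $K\subseteq K'+D(0,\frac1{10})$.*

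**Proof** Suppose there are counterexamples with $\eta\to0$. Translate each by a grid vector so that $K$ stays in a fixed bounded region, and discard the covering bodies that miss $K$. The remaining ones lie in a fixed bounded region and have area at least $\pi/4$ each, so their number is bounded.

By the Blaschke selection theorem, along a subsequence the covered bodies converge to a round body $K$, and the covering bodies converge to round bodies $K_1,\dots,K_l$. These limits cover $K$ and have pairwise disjoint interiors. By strict convexity, any two of them share at most one point.

Remove the finitely many shared points from the interior of $K$. What remains is connected, and the $K_i$ partition it into finitely many relatively closed sets. Hence one $K_i$ contains it, and so contains $K$. The conclusion of the lemma then holds far enough along the subsequence, a contradiction. ∎

**Lemma 16** *Let $h\in\Omega$, and let $F$ be a finite union of pairwise disjoint round bodies that contains $K_h\cap\eta\mathbb Z^2$. Then $F$ has a component $K'$ with the following property. Whenever $x_h(\varphi)\in F$ and $x_h(\varphi)+\delta u(\varphi)\notin F$ for some $0<\delta\le\frac12$, we have $x_h(\varphi)\in K'$.*

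**Proof** Take $K'$ from Lemma 15, and write $x=x_h(\varphi)$ and $u=u(\varphi)$. The body $K_h$ contains $D(x-\frac u2,\frac12)$. Comparing support functions shows that $K'$ contains $D(x-\frac u2,\frac25)$.

Suppose that $x$ lies in another component. That component contains a disc $D(c,\frac12)$ with $|c-x|\le\frac12$. Disjointness gives $|c-x+\frac u2|>\frac9{10}$. Squaring yields

$$\langle c-x,u\rangle>0.81-\tfrac14-\tfrac14=0.31 .$$

It follows that

$$|c-x-\delta u|^2<\tfrac14-0.62\,\delta+\delta^2<\tfrac14 .$$

Thus $x+\delta u\in F$, a contradiction. ∎

**The preference relation.** Index $\mathcal W_m$ bijectively by the ordinals below $2^{\aleph_0}$. For each $\alpha$, use Lemma 5 to fix a separating angle $\theta_\alpha$ for the bodies of index at most $\alpha$.

The empty union is most preferred and needs no examples. The *rank* of any other concept is the largest index of its components. In a concept of rank $\alpha$, call $h(\theta_\alpha)$ the *height* of the component $K_h$, and list the heights in decreasing order. Together with $\alpha$, this list determines the concept.

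**Rule 1:** Smaller rank is preferred.

**Rule 2:** Within one rank, the lexicographically smaller list is preferred. A proper prefix counts as smaller.

**The teaching set.** Let $F$ have rank $\alpha$, and let $K_h$ be its component of index $\alpha$. Present the following examples:

- the positive examples $K_h\cap\eta\mathbb Z^2$, of which there are at most $C=(4/\eta+1)^2$;
- for each $\varphi$ in the orbit of $\theta_\alpha$, the positive example $x_h(\varphi)$ and a negative example $x_h(\varphi)+\delta u(\varphi)$, where $0<\delta\le\frac12$ is small enough that this point is outside $F$;
- for every other component $K_g$, the positive example $x_g(\theta_\alpha)$.

These are at most $C+2m+k-1$ examples.

Let $F'$ be a consistent concept. If its rank exceeds $\alpha$, Rule 1 applies. Otherwise, by Lemma 16, one component of $F'$ contains all $m$ points $x_h(\varphi)$. By Lemma 5, that component is $K_h$. So $F'$ has rank exactly $\alpha$.

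List the components of $F$ and $F'$ by decreasing height. Suppose that the first $i-1$ agree and that $F$ has an $i$-th component $K_g$. The positive example $x_g(\theta_\alpha)$ lies in none of the first $i-1$ components, so a later component of $F'$ covers it. Hence $F'$ has an $i$-th component, of height at least $g(\theta_\alpha)$. If the two heights are equal, so are the two components, because $\theta_\alpha$ is separating. By induction on $i$, either $F'=F$ or $F$ is preferred by Rule 2. ∎
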